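# A short proof of a corrected convergence theorem for an inertial forward–backward method in vector optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Boţ and Grad stated that their inertial forward–backward method for convex vector optimization converges weakly to a weakly efficient solution. We show that this statement is false in its full generality, and give a short proof of a corrected version. We keep their convexity, semicontinuity and completeness hypotheses and select the iterates by scalarization, as their proof does. Let $1/L$ be the step size, $\ell\le L$ a Lipschitz constant of the derivative of the smooth term, and $\beta$ an upper bound for the nondecreasing inertial parameters. Convergence holds for arbitrary scalarizing functionals when $\ell\le(1-3\beta)L$, and an infinite-dimensional counterexample shows that this inequality is sharp. It also holds when $\beta<1/2$ and the functionals are order bounded, which is automatic in finite-dimensional image spaces.

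**KEYWORDS** Vector optimization; inertial methods; forward–backward splitting; weak efficiency; counterexample

## 1. Introduction and preliminaries

In this paper we revisit the main theorem of Boţ and Grad [1, Theorem 2.1]. Their method joins the vector proximal point algorithm of Bonnel, Iusem and Svaiter [2] with the inertial schemes of Alvarez and Attouch [3] and of Moudafi and Oliny [4]. The area is surveyed in [5].

**The theorem cannot be proved as printed**, for two reasons. First, the algorithm accepts any weakly efficient solution of its subproblems, whereas the proof treats a particular one. Without this selection the claim fails on the real line (Example 3.1). Second, the proof loses a term, and in infinite dimensions the claim fails even with the selection (Theorem 3.1).

We therefore prove a corrected statement for the selected iterates (Theorem 2.1). It gives the assertion of [1] with no further hypothesis when the image space is finite-dimensional or the scalarizing functional is constant. In the remaining cases it suffices to shorten the step by the factor $1-3\beta$, and no larger factor works in general.

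The proof rests on one monotone quantity, adapted from [3]. We subtract its values at two weak cluster points, a device used for Nesterov's method by Jang and Ryu [6] and by Boţ, Fadili and Nguyen [7] (see also [8]). The decrease of the same quantity then gives the weak efficiency of the limit. The use of an intersection of level sets in place of the solution set comes from [2]. We are not aware of another proof, or of an earlier correction, of the theorem in [1].

Throughout, $X$ is a real Hilbert space, $Y$ a real Banach space and $C\subseteq Y$ a pointed closed convex cone with nonempty interior and dual cone $C^*$. We write $y\le_C y'$ for $y'-y\in C$. We adjoin to $Y$ a greatest element $\infty_C$, at which the functionals in $C^*$ take the value $+\infty$. The problem is

$$(VP)\qquad \operatorname*{WMin}_{x\in X}\ H(x),\qquad H=F+G,$$

under the following standing assumptions.

- $F:X\to Y$ is $C$-convex (convex with respect to $\le_C$) and Fréchet differentiable, with an $\ell$-Lipschitz derivative, $\ell\ge0$.
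- $G:X\to Y\cup\{\infty_C\}$ is $C$-convex, and $\operatorname{dom}G=G^{-1}(Y)$ is nonempty.
- $G$ is *positively $C$-lower semicontinuous*, meaning that $(z^*G):=\langle z^*,G(\cdot)\rangle$ is lower semicontinuous for every $z^*\in C^*\setminus\{0\}$.

A point $\bar x\in\operatorname{dom}G$ is *weakly efficient*, written $\bar x\in\mathcal{WE}(VP)$, if no $x\in\operatorname{dom}G$ satisfies $H(\bar x)-H(x)\in\operatorname{int}C$.

We use three textbook facts (cf. [9] for the last two).

**(P1)** By separation, $y\in C$ if and only if $\langle z^*,y\rangle\ge0$ for all $z^*\in C^*$. Hence the level sets $\{x:H(x)\le_C y\}$ are closed and convex, and so weakly closed.

**(P2)** If $z^*\in C^*$ has norm one, then $f=(z^*F)$ is convex with an $\ell$-Lipschitz gradient, so
$$0\le f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le\tfrac\ell2\|x'-x\|^2\qquad\forall x,x'\in X.$$

**(P3)** If $g:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, $y\in X$ and $L>0$, then $\phi=g+\frac L2\|\cdot-y\|^2$ has a unique minimizer $p$. Moreover, $\phi(p)+\frac L2\|x-p\|^2\le\phi(x)$ for all $x\in X$.

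## 2. Inertial forward–backward algorithm

**Algorithm 1:** *Fix $L>0$ with $L\ge\ell$, points $x_0,x_1\in X$ and a nondecreasing sequence $(\beta_n)_n\subseteq[0,\beta]$. For $n\ge1$ fix $z_n^*\in C^*$ and $e_n\in\operatorname{int}C$ with $\|z_n^*\|=\langle z_n^*,e_n\rangle=1$.*

1. *Set $n=1$.*
2. *Stop if $x_n\in\mathcal{WE}(VP)$.*
3. *Put $y_n=x_n+\beta_n(x_n-x_{n-1})$, $\Omega_n=\{x\in X:H(x)\le_C H(x_n)\}$ and*
$$x_{n+1}=\operatorname*{argmin}_{x\in\Omega_n}\Big\langle z_n^*,\ G(x)+\tfrac L2\big\|x-y_n+\tfrac1L\nabla(z_n^*F)(x_n)\big\|^2e_n\Big\rangle.\tag{1}$$
4. *Increase $n$ by one and return to Step 2.*

**Remark 1:** In [1] one has $\beta<1/9$, $Y$ is separable, and $L$ is any Lipschitz constant of the derivative of $F$. Step 3 there accepts any weakly efficient point over $\Omega_n$ of the vector function in (1), but the convergence proof begins by choosing the point (1).

The next notion is used exactly as in [1, Definition 2.1].

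**Definition 2.1:** The set $H(X)\cap(H(x_0)-C)$ is *$C$-complete* if every sequence $(a_n)_{n\ge0}\subseteq X$ with $a_0=x_0$ and $H(a_{n+1})\le_C H(a_n)$ for $n\ge1$ admits an $a\in X$ with $H(a)\le_C H(a_n)$ for all $n\ge1$.

**Theorem 2.1:** *Under the standing assumptions, let $H(X)\cap(H(x_0)-C)$ be $C$-complete, and let one of the following conditions hold:*

*(i) $\ell\le(1-3\beta)L$;*

*(ii) $\beta<1/2$, and some $w^*\in Y^*$ satisfies $w^*-z_n^*\in C^*$ for all $n\ge1$.*

*If Algorithm 1 does not stop, then $(x_n)_n$ converges weakly to a weakly efficient solution to $(VP)$.*

**Proof:** The set $\Omega_n$ is closed and convex and meets $\operatorname{dom}G$. By (P3), formula (1) thus defines a point $x_{n+1}\in\operatorname{dom}G$. The sets $\Omega_n$ decrease, and $\Omega=\bigcap_n\Omega_n$ is nonempty by $C$-completeness. Write
$$a_n(x)=\|x_n-x\|^2,\qquad d_n=\|x_n-x_{n-1}\|^2,\qquad \gamma_n(x)=\tfrac2L\langle z_n^*,H(x_{n+1})-H(x)\rangle,$$
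and omit the argument $x$ when it is clear.

*The basic estimate.* Let $n\ge2$, $x\in\Omega_n$, $f=(z_n^*F)$ and $g=(z_n^*G)$. By (P2) and (P3), respectively,
$$\begin{aligned}
f(x_{n+1})-f(x)&\le\langle\nabla f(x_n),x_{n+1}-x\rangle+\tfrac\ell2d_{n+1},\\
g(x_{n+1})-g(x)&\le\langle\nabla f(x_n),x-x_{n+1}\rangle+\tfrac L2\big(\|y_n-x\|^2-\|y_n-x_{n+1}\|^2-a_{n+1}\big).
\end{aligned}$$
Add these inequalities and insert
$$\begin{aligned}
\|y_n-x\|^2&=(1+\beta_n)a_n-\beta_na_{n-1}+\beta_n(1+\beta_n)d_n,\\
\|y_n-x_{n+1}\|^2&\ge(1-\beta_n)(d_{n+1}-\beta_nd_n),
\end{aligned}$$
where the second line uses $2\langle x_{n+1}-x_n,x_n-x_{n-1}\rangle\le d_{n+1}+d_n$. The result is
$$\gamma_n+a_{n+1}-\beta_na_n\le a_n-\beta_na_{n-1}+2\beta_nd_n+\big(\tfrac\ell L+\beta_n-1\big)d_{n+1}.\tag{2}$$

*A monotone quantity.* Put $\sigma=\max\{0,\ell/L+3\beta-1\}$. We claim that $\sum_n\sigma d_n<+\infty$. Under (i), $\sigma=0$. Under (ii), taking $x=x_n$ in (2) gives
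$$(1-\beta)d_{n+1}-\beta d_n\le-\gamma_n(x_n)\le\tfrac2L\langle w^*,H(x_n)-H(x_{n+1})\rangle.$$
The right-hand sides telescope, and their partial sums are bounded because $w^*\in C^*$ and $\Omega\ne\emptyset$. Since $1-\beta>\beta$, the claim follows.

Now define
$$\mu_n(x)=a_n(x)-\beta_na_{n-1}(x)+2\beta d_n+\sum_{k>n}\sigma d_k.$$
As $\beta_n\le\beta_{n+1}\le\beta$, inequality (2) yields
$$0\le\gamma_n(x)\le\mu_n(x)-\mu_{n+1}(x)\qquad\forall x\in\Omega,\ n\ge2.\tag{3}$$
For $x\in\Omega$ we get $a_n\le\beta a_{n-1}+\mu_2$, so $(x_n)_n$ is bounded because $\beta<1$. Then $\mu_n\ge-\beta a_{n-1}$ is bounded below. Hence, for every $x\in\Omega$, the sequence $(\mu_n(x))_n$ converges and $\gamma_n(x)\to0$.

*Weak convergence.* Let $p,p'$ be weak sequential cluster points of $(x_n)_n$. They lie in $\Omega$ by (P1). The sequence $b_n=a_n(p)-a_n(p')$ is bounded, and
$$b_n-\beta_nb_{n-1}=\mu_n(p)-\mu_n(p')$$
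has a limit $\lambda$. With $\bar\beta=\lim\beta_n\in[0,1)$, both $\limsup b_n$ and $\liminf b_n$ solve $b=\lambda+\bar\beta b$, so $(b_n)_n$ converges. Since $b_n=2\langle x_n,p'-p\rangle+\|p\|^2-\|p'\|^2$, its limits along the two subsequences are $-\|p-p'\|^2$ and $\|p-p'\|^2$. Thus $p=p'$, and $(x_n)_n$ converges weakly to some $\bar x\in\Omega$.

*Weak efficiency.* Suppose that, for some $x\in\operatorname{dom}G$, the cone $C$ contains a ball of radius $\delta>0$ around $H(\bar x)-H(x)$. Then $x\in\Omega$, and $\|z_n^*\|=1$ gives
$$\tfrac L2\gamma_n(x)\ge\langle z_n^*,H(\bar x)-H(x)\rangle\ge\delta\qquad\forall n\ge2.$$
This contradicts $\gamma_n(x)\to0$. $\square$

**Corollary 2.1:** *For the iterates (1), the assertion of [1, Theorem 2.1] holds under its own hypotheses in each of these cases:*

*(a) $Y$ is finite-dimensional;*

*(b) $(z_n^*)_n$ takes finitely many values;*

*(c) $\beta_n=0$ for all $n$;*

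*(d) $L\ge3\ell/2$, which includes the case $F\equiv0$.*

**Proof:** In case (a), $C^*$ has nonempty interior because $C$ is closed and pointed. It therefore contains a closed ball of radius one, whose centre serves as $w^*$ in (ii). In case (b), let $w^*$ be the sum of the values. Condition (i) holds in case (c) with $\beta=0$, and in case (d) because $\beta<1/9$. $\square$

**Remark 2:** Several ingredients of the argument in [1] are no longer needed. Weak convergence is obtained without cocoercivity, without the second recursion for the positive parts of $a_{n+1}-a_n$, and without proving that the distances $\|x_n-x\|$ converge. Weak efficiency is obtained without a weak* cluster point of $(z_n^*)_n$, the lemma ensuring that it is nonzero, or the separability of $Y$. Under (i) we do not even prove $\sum_nd_n<+\infty$, which is why equality is allowed there.

**Remark 3:** The two inequalities added at the start of the proof are the usual proximal-gradient estimates (cf. [10, Lemma 2.3]). Testing them at $x=x_n$ is the usual energy estimate for heavy-ball methods (cf. [11]). The role of $w^*$ is to make this estimate telescope although $z_n^*$ varies.

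## 3. Counterexamples

Nothing in this section is needed for Theorem 2.1. Its purpose is to show why the statement of [1] has to be modified. We begin with the selection (1).

**Example 3.1:** Let $X=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $F(x)=(0,x^2/2)$ and $G(x)=(x^2/2,0)$. Take $L\ge1$, $z_n^*=(1,0)$ and $e_n=(1,1)$. The origin is the only weakly efficient solution, and completeness holds because $H(0)\le_C H(x)$ for all $x$.

If $x_{n-1}=x_n=1$, the second component of the vector function in (1) is $\frac L2(x-1)^2$. So $1$ is weakly efficient for the subproblem. The algorithm as printed in [1] may therefore generate $x_n\equiv1$, which never triggers the stopping rule and whose limit is not weakly efficient.

Next we show that, even with the selection (1), condition (i) cannot be relaxed for arbitrary $(z_n^*)_n$. We prescribe the iterates first and fit the functions to them, as is done for the scalar heavy-ball method in [12]. Let $\mathbf c$ be the separable Banach space of convergent real sequences with the supremum norm. Its cone $\mathbf c_+$ of nonnegative sequences is closed, convex and pointed, with interior point $e=(1,1,\dots)$.

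**Theorem 3.1:** *Let $L>0$, $\beta\in(0,1)$ and $\ell\in[0,L]$ satisfy $\ell>(1-3\beta)L$. Let $X$ be separable and infinite-dimensional, $Y=\mathbf c$ and $C=\mathbf c_+$. Take $\beta_n=\beta$ and $e_n=e$, and let $z_n^*$ be the $n$th coordinate functional. Then there are $F,G,x_0,x_1$ satisfying the standing assumptions and the $C$-completeness hypothesis for which Algorithm 1 does not stop and $(x_n)_n$ does not converge weakly.*

**Proof:** By scaling $F$ and $G$ we may take $L=1$. Lowering $\ell$ only strengthens the requirement on $F$, so we may also assume $\ell<1-\beta$.

*The constants.* Put $\eta=(\ell+3\beta-1)/4>0$ and, for $q\in(0,1)$,
$$\rho=\frac{2q}{1+q^2},\qquad A=\ell(1+\rho),\qquad B=(1+q)(1-\beta q),\qquad E=q(1+\beta).$$
As $q\to1$, the triple $(A,B,E)$ tends to $(2\ell,2-2\beta,1+\beta)$. We can thus fix $q$ such that
$$A\le B,\qquad B-\tfrac A2-E\le-3\eta,\qquad q^{1/\eta}\ge\tfrac12.$$
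Define $\varepsilon>0$ by $3\varepsilon^2=\min\{\eta,E(1-q)\}$. Let $h(s)=s^2/2$ for $|s|\le1$ and $h(s)=|s|-1/2$ otherwise. This function is convex, and $h'$ is $1$-Lipschitz with $|h'|\le1$. Hence
$$P(s,t)=A\big(h(s)-\tfrac12\big)+B(1-s)-E(1-t)$$
is nonincreasing in $s$. With $s_j=(j+1)q^j$, we claim that
$$P(s,t)\le-3\varepsilon^2\quad\text{for }(s,t)=(0,0)\text{ and for }(s,t)=(s_j,q^j),\ j\ge1.\tag{4}$$
If $t\le\eta$, then $P(s,t)\le P(0,t)\le-3\eta+E\eta\le-\eta$. If $t=q^j>\eta$, then $s_j\ge1$, because either $j\ge1/\eta$ or $q^j\ge1/2$. In that case $P(s,t)\le P(1,t)\le-E(1-q)$. This proves (4).

*The iterates.* Label an orthonormal basis of $X$ as $\{u\}\cup\{u_i:i\in\mathbb Z\}$. With $\alpha=\sqrt{(1+q)/(1-q)}$, set for $n\ge0$
$$\xi_n=\alpha\sum_{i\in\mathbb Z}q^{|n-i|}u_i,\qquad \tau_n=\varepsilon|\sin\sqrt n|,\qquad x_n=\xi_n+\tau_nu.$$
The sequence $(x_n)_n$ is bounded. It does not converge weakly, since $\langle x_n,u\rangle=\tau_n$ has no limit. Summing geometric series gives, for $j\ge0$,
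$$K_j:=\langle\xi_n,\xi_{n+j}\rangle=q^j\,\frac{1+q^2+(1-q^2)j}{(1-q)^2},$$
and consequently
$$K_1=\rho K_0,\qquad K_j-\rho K_{j+1}=(1+\rho)s_j,\qquad K_j-K_{j+1}=q^j\big(1+(1+q)j\big).$$
For $k\ge1$ put $w_k=\xi_{k+1}-\rho\xi_k$ and $v_k=y_k-x_{k+1}$, where $y_k=x_k+\beta(x_k-x_{k-1})$. The preceding identities yield
$$\begin{gathered}
\langle w_k,x_k\rangle=0,\qquad\|w_k\|^2=1+\rho,\qquad\langle w_k,x_{k+1+j}\rangle=(1+\rho)s_j,\\
\langle v_k,x_{k+1+j}\rangle=Eq^j-Bs_j+\langle v_k,u\rangle\tau_{k+1+j}.
\end{gathered}\tag{5}$$
Both $(w_k)_k$ and $(v_k)_k$ tend weakly to zero, because $(\xi_n)_n$ does and $\tau_{n+1}-\tau_n\to0$.

*The functions.* Define
$$f_k(x)=A\,h\Big(\frac{\langle w_k,x\rangle}{1+\rho}\Big),\qquad p_k(x)=f_k(x)+\langle v_k,x-x_{k+1}\rangle-\frac A2.$$
Each $f_k$ is convex, with $\nabla f_k(x)=\ell\,h'\big(\langle w_k,x\rangle/(1+\rho)\big)w_k$. By (5), this gradient is $\ell$-Lipschitz and vanishes at $x_k$. For fixed $x$, both $f_k(x)$ and $\nabla f_k(x)$ tend to zero as $k\to+\infty$. The first-order remainder of $f_k$ at an increment $x'$ is at most $\frac\ell2\|x'\|^2$, uniformly in $k$. Therefore $F=(f_k)_{k\ge1}$ maps $X$ into $\mathbf c$, is $C$-convex, and has an $\ell$-Lipschitz Fréchet derivative.

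By (5), $p_k(x_{k+1})=0$, and $p_k(x)\to B-E-A/2$ for every fixed $x$. Now let $x=0$ or $x=x_{k+1+j}$ with $j\ge1$, and let $(s,t)$ be the corresponding pair in (4). Since $|\langle v_k,u\rangle|\le2\varepsilon$ and $|\langle x-x_{k+1},u\rangle|\le\varepsilon$,
$$p_k(x)=P(s,t)+\langle v_k,u\rangle\langle x-x_{k+1},u\rangle\le-\varepsilon^2.\tag{6}$$
Let $M=\sup_{k,n}|p_k(x_n)|$, which is finite, and set
$$m_{k,n}=\begin{cases}M-p_k(x_n),&0\le n\le k,\\ -p_k(x_n),&n>k.\end{cases}$$
Then $m_{k,k+1}=0$, and $0\le m_{k,n}\le2M$ by (6). For each $n$, the sequence $(m_{k,n})_k$ converges. The linear functionals
$$\psi_n(x)=\frac{\langle x,(1+q^2)u_n-qu_{n-1}-qu_{n+1}\rangle}{\alpha(1-q^2)}$$
satisfy $\psi_n(x_n)=1$ and $\psi_n(x_i)=0$ for $i\ne n$. By Bessel's inequality, $\sum_n\psi_n(x)^2$ is at most a constant times $\|x\|^2$. Hence the functions
$$g_k(x)=\langle v_k,x-x_{k+1}\rangle-\frac A2+\sum_{n\ge0}m_{k,n}\psi_n(x)^2$$
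are convex and, on bounded sets, Lipschitz uniformly in $k$. By dominated convergence, $(g_k(x))_k\in\mathbf c$ for every $x$.

Take a closed ball $D$ containing $0$ and all $x_n$. Put $G=(g_k)_{k\ge1}$ on $D$ and $G=\infty_C$ elsewhere. Then $G$ is $C$-convex. It is continuous on the closed set $D$, hence positively $C$-lower semicontinuous. Along any sequence as in Definition 2.1, the sets $\{x\in D:H(x)\le_C H(a_n)\}$, $n\ge1$, are nonempty, nested and weakly compact. They have a common point, so $C$-completeness holds.

*The algorithm generates $(x_n)_n$.* The $k$th coordinate of $H(x_n)$ is $p_k(x_n)+m_{k,n}$, which equals $M$ for $n\le k$ and $0$ for $n>k$. Together with (6) at $x=0$, this gives
$$H(0)+\varepsilon^2e\le_C0\le_C H(x_{n+1})\le_C H(x_n)\qquad\forall n\ge0.$$
Thus no $x_n$ is weakly efficient, and $x_{k+1}\in\Omega_k$ for all $k\ge1$. Since $\nabla f_k(x_k)=0$ and $y_k=x_{k+1}+v_k$, the objective in (1) at iteration $k$ equals, on $D$,
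$$g_k(x)+\tfrac12\|x-y_k\|^2=\tfrac12\big(\|v_k\|^2-A\big)+\tfrac12\|x-x_{k+1}\|^2+\sum_{n\ge0}m_{k,n}\psi_n(x)^2.$$
The last two terms are nonnegative and vanish at $x_{k+1}$, which is therefore the minimizer. $\square$

**Remark 4:** For $\ell=L=1$ and $\beta=1/10$, all hypotheses of [1, Theorem 2.1] hold and its conclusion fails. One can also make $L$ the *least* Lipschitz constant of the derivative. To do so, pass to $X\times\mathbb R$ with iterates $(x_n,0)$, use the smooth term $F(x)+\frac L2r^2e$, and extend $G$ by $\infty_C$ to the points $(x,r)$ with $r\ne0$.

**Remark 5:** The gap in [1] lies in the derivation of its inequality (2). The term $-\frac12\|\tilde x-x_{n+1}\|^2$ stands on the left of the inequality obtained after division by $L$, but is absent from the next one. The consequence $\sum_n\|x_{n+1}-x_n\|^2<+\infty$ drawn there fails in our example, where $\|x_{n+1}-x_n\|^2\ge2(K_0-K_1)=2$.

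## 4. Conclusions and further research

Under either condition of Theorem 2.1, the single estimate (3) gives the boundedness of the iterates (1), their weak convergence and the weak efficiency of their limit. For arbitrary spaces and scalarizing functionals, $\ell\le(1-3\beta)L$ is exactly the range in which convergence is guaranteed. The counterexample in Theorem 3.1 has both $X$ and $Y$ infinite-dimensional. We have not determined whether the assertion of [1], with the selection (1), holds when only $X$ is finite-dimensional.
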